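# The sample size needed to identify the covariates of an optimal linear treatment rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A treatment assignment rule should involve only the covariates that determine which treatment is better. We determine, up to powers of $\log n$, the number $n$ of patients that a randomised trial needs in order to identify these covariates exactly. We assume a bounded response and sub-Gaussian covariates having an independent normal component. The treatment contrast is a linear index multiplied by an unknown positive function, which has Hölder smoothness $\nu-1\ge0$ and is bounded away from zero near the decision boundary. If the unit coefficient vector has at most $s$ non-zero components among $p$, each of size at least $d$, the minimax sample size is

$$\frac{\log p}{d^{(2\nu+1)/\nu}}+\frac{s}{d^{(2\nu+1)/\nu^2}}.$$

The result holds for every $\nu\ge1$ and allows $\log p$ to grow as a power of $n$. When $\nu$, $d$ and the model constants are known, the bound is attained in nearly linear time by a multiscale correction of a smoothed direct search. No linearity or irrepresentable condition is needed. The lower bound applies to all methods, even for independent normal covariates.

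**KEYWORDS** Linear rules; maximum score; minimax lower bound; oracle property; variable selection

## 1. Introduction

Many patient characteristics predict the course of a disease, but usually only a few decide which of two treatments should be given. The latter are called prescriptive covariates (Gunter, Zhu, & Murphy, 2011). Finding them tells clinicians what must be measured before a treatment is assigned.

Outcome weighted learning (Zhao, Zeng, Rush, & Kosorok, 2012) searches for a rule without fitting an outcome model. Xu et al. (2015) and Liu, Shao, and Yu (2017) combined it with a convex loss and a LASSO penalty to select covariates. In the model of Liu et al. (2017), both the main effect and the link are unknown, and the optimal rule is $\operatorname{sign}(X'\beta^\dagger)$. Their weak oracle property concerns the minimiser of a surrogate risk, which need not have the same zero components as $\beta^\dagger$. The question remains when the covariates of the optimal rule itself can be found, and by what method.

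This estimation problem is of the maximum score type (Manski, 1975). In fixed dimension the rate is $n^{-1/3}$ (Kim & Pollard, 1990), improving to $n^{-\nu/(2\nu+1)}$ under smoothness of order $\nu$ (Horowitz, 1992). The closest high-dimensional results are those of Mukherjee, Banerjee, and Ritov (2021) for $\nu=1$ and Feng, Ning, and Zhao (2022) for general smoothness. Under conditions somewhat different from ours, they obtained the nearly minimax Euclidean rate $(s\log p/n)^{\nu/(2\nu+1)}$. Thresholding at this rate guarantees correct selection when

$$n\gg s\log p\,/\,d^{(2\nu+1)/\nu}.\tag{1}$$

Feng, Duan, Ning, and Zhao (2024) developed a bias-corrected score test for one coefficient. Faster rates are available when the contrast depends on the index alone (Wu, Wang, & Fu, 2023; see also Neykov, Liu, & Cai, 2016). That assumption generally fails in a logistic model with a main effect. To our knowledge, none of this work gives the minimax requirement for exact selection in the present model.

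This paper shows that the requirement is, up to powers of $\log n$ and under conditions (C1)–(C4) below,

$$n_*=\frac{\log p}{d^{(2\nu+1)/\nu}}+\frac{s}{d^{(2\nu+1)/\nu^2}}.\tag{2}$$

The product $s\log p$ in (1) separates into two terms, and the exponent attached to $s$ is divided by $\nu$. The reason is as follows. Even with a known support, the decision boundary can be located only to Euclidean accuracy $\delta\approx(s/n)^{\nu/(2\nu+1)}$. Features of the contrast at scales finer than $\delta$ cannot be seen, and they can move one coefficient by $\delta^\nu$. We prove that this obstruction is real and that, up to logarithms, it is the only cost of having many active covariates. A similar power of the Euclidean rate governs smooth functionals in Gaussian shift models (Koltchinskii & Zhilova, 2021).

Section 2 describes the model. Section 3 constructs an estimator with a weak oracle property for $\beta^\dagger$. Section 4 gives the lower bound and the resulting selection boundary. The Appendix contains the proofs.

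## 2. Treatment contrast, surrogate loss, and prescriptive covariates

Let $Y$ be a response, $X$ a $p$-dimensional covariate vector with $p\ge2$, and $T\in\{-1,1\}$ a treatment independent of $X$, with known $\pi=P(T=1)$. We observe $n$ independent copies of $(Y,T,X)$. Put

$$Z=\frac{TY}{T\pi+(1-T)/2},\qquad \tau(X)=E(Z|X)=E(Y|T=1,X)-E(Y|T=-1,X).$$

The rule $\operatorname{sign}\{\tau(X)\}$ maximises the expected response. We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathcal M_\beta=\{j:\beta_j\ne0\}$.

The model of Liu et al. (2017) is

$$E(Y|T,X)=g(l(X),TX'\beta^\dagger),\tag{3}$$

where $l$ and $g$ are unknown and $g(a,b)\ge g(a,-b)$ for $b\ge0$. We normalise $\|\beta^\dagger\|=1$. If $g$ has a positive continuous derivative $g_2$ in its second argument, then

$$\tau(x)=w(x)\,x'\beta^\dagger,\qquad w(x)=\int_{-1}^1g_2(l(x),u\,x'\beta^\dagger)\,du>0.$$

The factor $w$ may involve all $p$ covariates, although only those in $\mathcal M_{\beta^\dagger}$ affect the decision. Surrogate losses can confuse these two roles. Write $\operatorname{expit}(z)=1/(1+e^{-z})$.

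**Proposition 2.1:** *Let $X\sim N(0,I_2)$ and let $Y$ be binary with*

$$P(Y=1|T,X)=\operatorname{expit}(\tanh X_1\tanh X_2+TX_1),$$

*so that $\beta^\dagger=(1,0)'$. Let $\phi$ be convex with a bounded derivative satisfying $\dot\phi(0)<0$ and $\dot\phi(z)>\dot\phi(-z)$ for $z>0$. Then no minimiser of $E[Y\phi(TX'\beta)/\{T\pi+(1-T)/2\}]$ has $\beta_2=0$.*

The logistic loss and all the smooth hinge losses of Liu et al. (2017) are covered, and $X$ satisfies the linearity condition of Li (1991). Thus Proposition 2.3 of Liu et al. (2017) needs a restriction on $l$. Its proof takes a function of $l(X)$ outside an expectation conditional on $X'\beta^\dagger$.

We therefore study $\beta^\dagger$ directly. Fix $\alpha\ge0$ and $L\ge2$, and put

$$\nu=\alpha+1,\qquad q=\lceil\alpha\rceil .$$

Let $\mathcal P(s,d)$ be the class of distributions satisfying the following conditions.

(C1) $X=X^\circ+\xi$, where $\xi\sim N(0,I_p)$ is independent of $X^\circ$, and $E\exp\{(v'X^\circ)^2/L^2\}\le2$ for all unit $v$.

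(C2) $0\le Y\le1$ and $1/L\le\pi\le1-1/L$.

(C3) $\tau(x)=w(x)x'\beta^\dagger$, where $\|\beta^\dagger\|=1$ and $\{L(1+|x'\beta^\dagger|)\}^{-1}\le w(x)\le L$. If $\alpha>0$, then for every $x$ and unit $v$, the function $y\mapsto w(x+yv)$ has derivatives of orders $0,\dots,q-1$ bounded by $L$, and the last of these is Hölder with exponent $\alpha-q+1$ and constant $L$.

(C4) $|\mathcal M_{\beta^\dagger}|\le s$, and $|\beta_j^\dagger|\ge d$ for $j\in\mathcal M_{\beta^\dagger}$, where $0<d\le1$.

The distribution of $X^\circ$ is unknown. After rescaling, (C1) covers centred normal covariates whose covariance eigenvalues are bounded away from zero and infinity, as well as many non-elliptical mixtures. It does not cover discrete covariates. For suitable $L$, (C3) holds in logistic and probit models with a bounded main effect of Hölder smoothness $\alpha$. The case $\alpha=0$ allows any bounded measurable main effect.

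## 3. Multiscale correction and weak oracle property

For a unit vector $b$ with $b'\beta^\dagger>0$, define

$$U=X'b,\qquad V=X-Ub,\qquad \theta=\beta^\dagger/(b'\beta^\dagger),\qquad \Delta=\theta-b.$$

Then $\Delta$ is orthogonal to $b$, and $\theta$ gives the same rule as $\beta^\dagger$. For $0\le k\le q$, let $K_k$ vanish outside $[-1,1]$ and equal on $[-1,1]$ the polynomial of degree at most $q$ with $\int y^jK_k(y)\,dy=I\{j=k\}$ for $0\le j\le q$. For a bandwidth $\kappa$, define the vector-valued $k$-linear map

$$\hat G_{k,\kappa}[v_1,\dots,v_k]=\operatorname{ave}\Big\{Z\kappa^{-k-1}K_k(U/\kappa)\,V\prod_{a=1}^k(-V'v_a)\Big\},\tag{4}$$

where the average is over a block of patients. The vector $\hat G_{0,\kappa}$ is the gradient of a smoothed version of the expected benefit, and the other maps estimate its higher Taylor coefficients.

A small bandwidth is needed to control bias, but it can make these maps too noisy in operator norm. We therefore split each map into increments over dyadic bandwidths and discard products whose factors are jointly too fine. The resulting iterates need not be more accurate than $b$ in Euclidean norm. What matters is that their expectations are accurate and that each coordinate has a small variance.

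Put

$$\Lambda=\log n,\quad R=\lceil\Lambda^2\rceil,\quad N=\lfloor n/\Lambda^{2q+5}\rfloor,\quad \lambda=d/\Lambda,\quad h=(d/\Lambda^{q+2})^{1/\nu}.$$

Let $m$ be the largest positive integer with $(2^mh)^\nu\le h/\Lambda^{q+2}$. Set $m=0$ if there is none, as always happens when $\alpha=0$. Define

$$h_i=2^{m-i}h\quad(0\le i\le m),\qquad \delta=h_0^\nu.$$

Let $\gamma>0$ be a sufficiently small constant depending on $\alpha$ and $L$. Divide the data into blocks of $N$ patients. Each use of a block below takes one not used before. Write $J(y)=\{j:|y_j|>\lambda\}$, and let $P_J$ set the coordinates outside $J$ to zero.

*Stage 1.* Let $\mathcal T(y)$ be $P_{J(y)}y$ scaled to unit length, or any unit vector if $P_{J(y)}y=0$. Start from $b=\mathcal T(\operatorname{ave}ZX)$, and repeat $R$ times

$$b\leftarrow\mathcal T(b+\gamma\hat G_{0,h_0}).$$

If $m=0$, set $\hat y=b$ and go to Stage 3.

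*Stage 2.* Keep $b$ fixed. On one block, put $\hat D_{k,0}=\hat G_{k,h_0}$ and $\hat D_{k,j}=\hat G_{k,h_j}-\hat G_{k,h_{j-1}}$ for $1\le j\le m$. A *stack* is a sequence $\eta=(\eta_0,\dots,\eta_m)$ of $p$-vectors, and its total is $\bar\eta=\sum_i\eta_i$. Matrices act on each level separately. For stacks $\eta^1,\dots,\eta^k$, define a stack by

$$\big(\hat D_k[\eta^1,\dots,\eta^k]\big)_i=\sum_{j+i_1+\dots+i_k=i}\hat D_{k,j}[\eta^1_{i_1},\dots,\eta^k_{i_k}],\qquad 0\le i\le m.\tag{5}$$

In particular $(\hat D_0)_i=\hat D_{0,i}$. Given input stacks $\eta,\zeta^1,\dots,\zeta^q$ and one block, the update is

$$F=\eta-\gamma bb'\eta+\gamma\Big\{\hat D_0+\hat D_1[\eta]+\sum_{k=2}^q\hat D_k[\zeta^1,\dots,\zeta^k]\Big\}.\tag{6}$$

We define *draws of order $r$* recursively. A draw of order 0 is the zero stack. Put $r^-=R\lfloor r/R\rfloor$. *Inputs of order $r$* consist of a draw $\eta$ of order $r$ and draws $\zeta^1,\dots,\zeta^q$ of order $r^-$, all computed afresh from separate blocks. Once an index set $J_{r+1}$ has been fixed, a draw of order $r+1$ is $P_{J_{r+1}}F$, computed from such inputs and a further block.

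For $r=0,\dots,qR$, carry out the following steps.

1. Compute inputs of order $r$. Divide a further block into $B=\lceil8\log(100p)\rceil$ parts of size $\lfloor N/B\rfloor$. Evaluate $b+\bar F$ on each part with these same inputs, and take the coordinatewise median.
2. Perform step 1 independently $R$ times, and let $\hat y^{(r)}$ be the coordinatewise median of the results.
3. Fix $J_{r+1}=J(\hat y^{(r)})\cup\mathcal M_b$.

Finally set $\hat y=\hat y^{(qR)}$.

*Stage 3.* Set $\hat\beta_j=\hat y_jI\{|\hat y_j|>d/2\}$, and assign treatments by $\operatorname{sign}(X'\hat\beta)$.

Several ingredients have precedents. Stage 1 combines localised halfspace updates (Yan & Zhang, 2017; Zhang & Li, 2021) with iterative hard thresholding (Blumensath & Davies, 2009). The truncation in (5) is in the spirit of Robins, Li, Tchetgen, and van der Vaart (2008) and of multi-index Monte Carlo (Haji-Ali, Nobile, & Tempone, 2016). Koltchinskii and Li (2023) use independent estimates in Taylor expansions, and the median device goes back to Nemirovsky and Yudin (1983). Here the two separate medians keep $\log p$ from multiplying $s$.

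In both theorems below, $A=15\nu+16$ and $n_*$ is given by (2).

**Theorem 3.1 (Weak oracle property):** *Suppose that $n\ge(\log n)^An_*$ and that $n$ exceeds a constant depending only on $\alpha$ and $L$. Under every distribution in $\mathcal P(s,d)$, with probability at least $1-1/n$,*

*(a) (sparsity) $\mathcal M_{\hat\beta}=\mathcal M_{\beta^\dagger}$;*

*(b) ($L_\infty$ consistency) $\|\hat\beta-\tilde c\beta^\dagger\|_\infty\le d/\log n$ for some $\tilde c\in[1,2]$.*

*The estimator uses $\alpha$, $L$ and $d$, but not $s$, and takes $O\{np(\log n)^A\}$ arithmetic operations.*

The proof uses the response only through $|Z|\le L$ and $E(Z|X)=\tau(X)$. The theorem therefore also applies to binary choice models with response $Z\in\{-1,1\}$ that satisfy (C1), (C3) and (C4).

## 4. Lower bound and selection boundary

No method can improve on Theorem 3.1 by more than logarithmic factors, whatever its computational cost.

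**Theorem 4.1 (Lower bound):** *Let $p\ge20$ and $2\le s\le\min(p,d^{-2})$, and let $L$ and $n$ exceed constants depending only on $\alpha$. If $n\le(\log n)^{-A}n_*$, then every selector $\hat{\mathcal M}$ satisfies*

$$\sup_{P\in\mathcal P(s,d)}P(\hat{\mathcal M}\ne\mathcal M_{\beta^\dagger})\ge1/3.$$

*The supremum may be restricted to models of the form (3) with binary $Y$, $\pi=1/2$ and $X\sim N(0,I_p)$. When $\alpha=0$, it may be further restricted to the logistic models $P(Y=1|T,X)=\operatorname{expit}\{l(X)+\tilde cTX'\beta^\dagger\}$ with $|l|\le2$ and $\tilde c\in[1,2]$.*

The condition $s\le d^{-2}$ loses nothing, because $\beta^\dagger$ has unit length. The second term of $n_*$ remains necessary even when the status of every covariate but one is revealed.

Liu et al. (2017) let $\log p$, $s$ and $1/d$ grow as powers of $n$. In that setting the two theorems determine the boundary exactly.

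**Corollary 4.1:** *Let $L$ be as in Theorem 4.1. Suppose that $\log p\asymp n^{a_p}$, $s\asymp n^{a_s}$ and $d\asymp n^{-a_d}$, where $a_p>0$ and $0<a_s<2a_d$. Uniformly consistent selection over $\mathcal P(s,d)$ is possible if*

$$\max\Big\{a_p+\frac{2\nu+1}{\nu}a_d,\ \ a_s+\frac{2\nu+1}{\nu^2}a_d\Big\}<1,$$

*and impossible if this maximum exceeds 1.*

Equivalently, the smallest signal that permits exact selection is, up to powers of $\log n$,

$$\Big(\frac{\log p}{n}\Big)^{\nu/(2\nu+1)}+\Big(\frac sn\Big)^{\nu^2/(2\nu+1)}.$$

The number of active covariates thus has no effect on the rate until it reaches about $n^{1-1/\nu}(\log p)^{1/\nu}$. Table 1 illustrates the case of equally large coefficients.

**Table 1.** Sample sizes, up to logarithms, when $d\asymp s^{-1/2}$ and $p$ is polynomial in $s$.

| Smoothness $\alpha$ of $w$ | Sufficient by (1) | Necessary and sufficient |
|---|---|---|
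| 0 | $s^{5/2}$ | $s^{5/2}$ |
| 1 | $s^{9/4}$ | $s^{13/8}$ |
| 2 | $s^{13/6}$ | $s^{25/18}$ |
| Limit as $\alpha\to\infty$ | $s^2$ | $s$ |

We have not optimised the logarithmic factors. The estimator is designed to establish the boundary, and its repeated sample splitting would be wasteful in a trial of moderate size. Adaptation to unknown $\alpha$ is not addressed.

## Appendix

Throughout, $c$ and $C$ are positive constants depending only on $\alpha$ and $L$, $n$ is sufficiently large, and $S=\mathcal M_{\beta^\dagger}$. We use the identity

$$\operatorname{expit}(a+t)-\operatorname{expit}(a-t)=\frac{\sinh t}{\cosh a+\cosh t}.\tag{A1}$$

### Proof of Proposition 2.1

Put $l=\tanh X_1\tanh X_2$ and $\mu_\pm=\operatorname{expit}(l\pm X_1)$. The gradient of the risk at $\beta=(t,0)'$ is

$$E[X\{\mu_+\dot\phi(tX_1)-\mu_-\dot\phi(-tX_1)\}].$$

At $t=0$, its first component is $\dot\phi(0)E\{X_1\tau(X)\}<0$.

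By (A1), $\mu_+$ and $\mu_-$ have the same odd part in $X_2$, namely $o(X)=\sinh l/\{2(\cosh l+\cosh X_1)\}$, which has the sign of $X_1X_2$. The second component of the gradient is therefore

$$E[X_2\,o(X)\{\dot\phi(tX_1)-\dot\phi(-tX_1)\}].$$

For $t\ne0$, the integrand has the sign of $t$ almost surely. Hence the gradient vanishes at no point $(t,0)'$. ∎

### Two lemmas

Let $G_{k,\kappa}=E\hat G_{k,\kappa}$.

**Lemma A.1:** *Let $b'\beta^\dagger\ge c_0$ for a constant $c_0>0$, and let $0<\kappa\le1$.*

*(i) For unit $v$, the inner product of $v$ with one summand of (4) has second moment at most $C\kappa^{-2k-1}\prod_a\|v_a\|^2$.*

*(ii) There is a symmetric matrix $\Gamma$, with $\Gamma b=0$ and eigenvalues on $b^\perp$ in $[c,C]$, having the following properties. If $\alpha=0$, then $\|G_{0,\kappa}-\Gamma\Delta\|\le C\kappa$. If $\alpha>0$, then $\Gamma$ is free of $\kappa$, and there are $k$-linear maps $G_k$, also free of $\kappa$, with $\|G_k\|\le C$ and*

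$$\|G_{k,\kappa}-G_k\|\le C\kappa^{\alpha-k}(\kappa+\|\Delta\|),\tag{A2}$$

$$G_0=\Gamma\Delta,\qquad \|G_1+\Gamma\|\le C\|\Delta\|,\qquad \sum_{k=0}^qG_k[\Delta,\dots,\Delta]=0.\tag{A3}$$

*Proof.* Given $X^\circ$ and $\xi-(b'\xi)b$, the vector $V$ is fixed and $U\sim N(b'X^\circ,1)$. The conditional density of $U$ is thus bounded. Part (i) follows from Hölder's inequality and (C1).

Let $\varphi$ be the standard normal density and put

$$\omega(y)=(b'\beta^\dagger)\,w(V+yb)\,\varphi(y-b'X^\circ).$$

Since $X'\beta^\dagger=(b'\beta^\dagger)(U+V'\Delta)$, we have

$$E\{Zf(U,V)\}=E\int f(y,V)\,\omega(y)(y+V'\Delta)\,dy.$$

If $\alpha=0$, take $\Gamma=E(\bar\omega VV')$, where $\bar\omega$ is the average of $\omega$ over $[-\kappa,\kappa]$. The asserted bound follows because $\omega$ is bounded and $K_0=1/2$ on $[-1,1]$.

If $\alpha>0$, take $\Gamma=E\{\omega(0)VV'\}$. The Taylor polynomial $\omega_0$ of $\omega$ at zero, of degree $q-1$, has bounded coefficients and satisfies $|\omega(y)-\omega_0(y)|\le C|y|^\alpha$ on $[-1,1]$. Define $f_k$ and $G_k$ by

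$$\omega_0(y)(y+V'\Delta)=\sum_{k=0}^qf_ky^k,\qquad G_k[v_1,\dots,v_k]=E\Big\{f_kV\prod_a(-V'v_a)\Big\}.$$

As $|f_k|\le C(1+|V'\Delta|)$ and $\|\Delta\|\le1/c_0$, we have $\|G_k\|\le C$. Integration against $\kappa^{-k-1}K_k(y/\kappa)$ extracts $f_k$ from the polynomial. The remainder contributes at most $C\kappa^{\alpha-k}(\kappa+|V'\Delta|)$, so Hölder's inequality gives (A2). For (A3), note that $f_0=\omega(0)V'\Delta$, that $|f_1-\omega(0)|\le C|V'\Delta|$, and that the polynomial vanishes at $y=-V'\Delta$.

In both cases $\|\Gamma\|\le C$. For a unit $v\perp b$, the variable $V'v=X'v$ has density at most $0.4$, so $P(|V'v|\le1/2)\le0.4$. For a large constant $C$, the event $|b'X^\circ|+|V'\Delta|\le C$ has probability at least $0.9$. On this event (C3) gives $\omega\ge c$ on $[-1,1]$. Hence $v'\Gamma v\ge c/8$. ∎

We take $\gamma\le1$ small enough that $\gamma\|\Gamma\|\le1$ for all these matrices. Then

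$$\|I_p-\gamma(\Gamma+bb')\|\le1-c.\tag{A4}$$

**Lemma A.2:** *Suppose that $\|\hat y-y\|_\infty\le C\lambda/\Lambda$, and put $J=J(\hat y)$. Then $|J|\le s+4\|y-\theta\|^2/\lambda^2$, and for every $J'\supset J$,*

$$\|P_{J'}y-\theta\|\le(1+C/\Lambda)\|y-\theta\|,$$

$$\|P_J\hat y-\theta\|\le(1+C/\Lambda)\|y-\theta\|+\|P_S(\hat y-y)\|.$$

*Proof.* For $j\in S\setminus J$, we have $|y_j|\le2\lambda\le2|\theta_j|/\Lambda$, so $|\theta_j|\le(1+C/\Lambda)|y_j-\theta_j|$. For $j\in J\setminus S$, we have $\theta_j=0$, $|y_j|\ge\lambda/2$ and $|\hat y_j|\le(1+C/\Lambda)|y_j|$. Summing squares and using the triangle inequality gives the three bounds. ∎

### Proof of Theorem 3.1

*Step 1: sample size and cost.* Let $M_r$ be the number of blocks used by a draw of order $r$. Then $M_0=0$ and $M_{r+1}=M_r+qM_{r^-}+1$. When $q\ge1$, it follows that $M_{(t+1)R}+1\le(qR+1)(M_{tR}+1)$. The procedure therefore uses $O(R^{q+2})=O(\Lambda^{2q+4})$ blocks, which are available.

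By the definition of $m$, $(2h_0)^\nu>h/\Lambda^{q+2}$. Hence

$$h^{2\nu+1}\ge\Lambda^{-3q-6}d^{(2\nu+1)/\nu},\qquad h_0^{2\nu+1}\ge c\Lambda^{-6q-12}d^{(2\nu+1)/\nu^2}.$$

Put $\sigma_i=(Nh_i)^{-1/2}=2^{i/2}\sigma_0$. Since $A\ge8q+19$, the assumption on $n$ gives

$$\Lambda\sigma_m^2\log p\le h^{2\nu},\qquad \Lambda s\sigma_0^2\le\delta^2.\tag{A5}$$

We also have $n^{-1/2}\le h^\nu\le\delta\le\Lambda^{-2}$, $h^\nu\le\lambda/\Lambda$ and $m\le C\Lambda$. Each observation enters one update, at a cost of $O\{p(m+1)^{q+1}\}$. This proves the operation count.

*Step 2: Stage 1.* Given $b$, each coordinate of a summand of $\hat G_{0,h_0}$ has $k$th absolute moment at most $k!\,h_0(C/h_0)^k$. The same bound holds for $ZX$. By Bernstein's inequality, a coordinate of the average deviates from its mean by more than $C(\sigma_0\sqrt x+\sigma_0^2x)$ with probability at most $2e^{-x}$.

Take $x=3\log(np)$ for all coordinates, and $x=3\Lambda$ for those in $S$. By (A5), with probability at least $1-4(R+1)/n^2$, every argument $\hat y$ of $\mathcal T$ and its conditional mean $y$ satisfy

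$$\|\hat y-y\|_\infty\le Ch^\nu,\qquad \|P_S(\hat y-y)\|\le C\delta.$$

We work on this event.

Initially $y=E\{w(X)XX'\}\beta^\dagger$, so $\|y\|\le C$ and $y'\beta^\dagger\ge c$ by (C1) and (C3). With $J=J(\hat y)$, we have $\|P_J\hat y\|\le2\|y\|$ and $\|P_J\hat y-y\|_\infty\le2\lambda$. Since $\|\beta^\dagger\|_1\le1/d$, we get $(P_J\hat y)'\beta^\dagger\ge c-2/\Lambda$. The initial $b$ therefore satisfies $b'\beta^\dagger\ge c_0$ for a constant $c_0\in(0,1/2]$.

In a subsequent round $y-\theta=-\Delta+\gamma G_{0,h_0}$. When $\alpha>0$, the factor $h_0^\alpha$ in (A2) tends to zero. Thus the two lemmas and (A4) give

$$\|P_J\hat y-\theta\|\le(1-c)\|\Delta\|+C\delta.$$

Let $\vartheta$ be the angle between $b$ and $\beta^\dagger$. Then $\|\Delta\|=\|\theta\|\sin\vartheta$ and $\|\theta\|\ge1$. The new angle is consequently acute, and its sine is at most $(1-c)\sin\vartheta+C\delta$. This preserves $b'\beta^\dagger\ge c_0$, and after $R-1$ rounds the sine is at most $C\delta$. Applying Lemma A.2 in the last round, the final $b$ satisfies

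$$\|\Delta\|\le C\delta,\qquad |\mathcal M_b|\le s+C\delta^2/\lambda^2.\tag{A6}$$

If $m=0$, then $\delta=h^\nu$, so $\|b-\theta\|_\infty\le Ch^\nu\le d/\Lambda$. Parts (a) and (b) follow with $\tilde c=\|\theta\|$. From now on assume $m\ge1$, and condition on $b$. Then $\alpha>0$ and

$$\rho:=\delta/h\le\Lambda^{-q-2}.$$

*Step 3: stability of the draws.* For a random stack define the norm

$$\|\eta\|_*=\max_{0\le i\le m}\max\Big\{\frac{\|E\eta_i\|}{h_i^\nu},\ \sup_{\|v\|=1}\frac{\operatorname{sd}(v'\eta_i)}{\sigma_i}\Big\}.$$

Call a non-random set $J$ *small* if $|J|\sigma_0^2\le\delta^2$. By (A5), every set of size $O(s+\delta^2/\lambda^2)$ is small. A stack supported on a small set satisfies

$$(E\|\eta_i\|^2)^{1/2}\le2\,\|\eta\|_*\,\delta\,2^{i/2}.\tag{A7}$$

Let $D_{k,j}=E\hat D_{k,j}$, with the single exception $D_{1,0}=E\hat D_{1,0}+\Gamma$. Since $\|\Delta\|\le h$, (A2) gives $\|D_{k,j}\|\le Ch_j^{\nu-k}$ for $j\ge1$. At level zero, Lemma A.1 gives

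$$\|D_{0,0}\|\le C\delta,\qquad \|D_{1,0}\|\le C(\delta/h_0+\delta)\le C\rho,\qquad \|D_{k,0}\|\le C\quad(2\le k\le q).$$

It follows that $\|\hat D_0\|_*\le C$, using also Lemma A.1(i), and that

$$\|D_{k,j}\|\delta^k\le C\rho h_j^\nu\qquad(1\le k\le q,\ 0\le j\le m).\tag{A8}$$

Let $k\ge1$. Suppose that $\eta^1,\dots,\eta^k$ and the block are independent, and that each stack has small support and norm at most one. Consider one term of (5), with $i=j+i_1+\dots+i_k$. When $(k,j)=(1,0)$, add $\Gamma\eta^1_i$ to it. By independence and (A8), its mean has norm at most

$$\|D_{k,j}\|\delta^k2^{-\nu(i-j)}\le C\rho\,\delta\,2^{-\nu i}.\tag{A9}$$

The last expression equals $C\rho h_i^\nu$.

Now fix a unit direction. By Lemma A.1(i) and (A7), the fluctuation of the term about its conditional mean given the stacks has $L_2$ norm at most

$$C\sigma_jh_j^{-k}\delta^k2^{(i-j)/2}\le C\rho\sigma_i.\tag{A10}$$

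The difference between the conditional mean and the mean is

$$\sum_{a=1}^kD_{k,j}[E\eta^1_{i_1},\dots,E\eta^{a-1}_{i_{a-1}},\ \eta^a_{i_a}-E\eta^a_{i_a},\ \eta^{a+1}_{i_{a+1}},\dots,\eta^k_{i_k}].$$

Given the other stacks, the $a$th summand is linear in $\eta^a_{i_a}-E\eta^a_{i_a}$. By (A7) and (A8), its $L_2$ norm in the chosen direction is at most

$$C\|D_{k,j}\|\delta^{k-1}\sigma_02^{(i-j)/2}\le C\rho\sigma_i.$$

Each level of (5) has at most $C\Lambda^q$ terms, and $\Lambda^q\rho\le\Lambda^{-2}$. Using (A4) and multilinearity, we obtain for independent inputs with small supports

$$\|F\|_*\le(1-c)\|\eta\|_*+C+\frac{C}{\Lambda^2}\Big(\|\eta\|_*+\sum_{k=2}^q\prod_{a\le k}\|\zeta^a\|_*\Big).$$

Hence there is a constant $C_1$ such that inputs of norm at most $C_1$ give $\|F\|_*\le C_1$. Coordinate projections do not increase the norm. By induction, as long as $J_1,\dots,J_r$ are small, all draws of order at most $r$ and the corresponding updates have norm at most $C_1$.

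Here and below we condition on the data that determined $b,J_1,\dots,J_r$. This is legitimate because new draws use new blocks.

*Step 4: accuracy of the medians.* Suppose that $J_1,\dots,J_r$ are small. For inputs of order $r$, put

$$y^{(r)}=b+E\bar F,\qquad \tilde y=b+E(\bar F\mid\text{inputs}).$$

We show that, with probability at least $1-2n^{-3}$,

$$\|\hat y^{(r)}-y^{(r)}\|_\infty\le Ch^\nu.\tag{A11}$$

Let $Q$ be the sum, over all terms of all the stacks $\hat D_k[\cdot]$ in (6), of $\sigma_jh_j^{-k}$ times the product of the Euclidean norms of the arguments. Given the inputs, each coordinate of $\bar F$ computed on one of the $B$ parts has variance at most $CBQ^2$. The calculation in (A10) gives $(EQ^2)^{1/2}\le C\sum_i\sigma_i\le C\sigma_m$. Thus $Q\le C\sigma_m$ with probability at least $0.99$.

By the Chebyshev and Hoeffding inequalities, the median over the parts differs from $\tilde y_j$ by more than twice the conditional standard deviation with probability at most $e^{-B/8}\le1/(100p)$. By (A5), $B\sigma_m^2\le Ch^{2\nu}$. So with probability at least $0.98$, the inner median is within $Ch^\nu$ of $\tilde y$ in all coordinates. The probability that this fails in at least $R/4$ repetitions is at most $e^{-cR}\le n^{-3}$.

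It remains to compare $\tilde y$ with $y^{(r)}$. Step 3 gives $\operatorname{var}(\tilde y_j)\le C\sigma_m^2$ for each $j$. Moreover, (A7) and (A8) give

$$(E\|\tilde y-b\|^2)^{1/2}\le C\delta2^{m/2}\le C\delta/h\le C,$$

so $\sum_j\operatorname{var}(\tilde y_j)\le C$. Put $p_j=P(|\tilde y_j-y_j^{(r)}|>h^\nu)$. Chebyshev's inequality yields both $p_j\le C/\Lambda$ and $\sum_jp_j\le Cn$. The probability that some coordinate has such a deviation in at least $R/4$ repetitions is therefore at most

$$\sum_j2^Rp_j^{R/4}\le Cn\,2^R(C/\Lambda)^{R/4-1}\le n^{-3}.$$

Outside these two events, each coordinate is within $Ch^\nu$ of $y^{(r)}$ in more than half of the repetitions. This proves (A11).

By Step 3 and (A6), $\|y^{(r)}-\theta\|\le C_1\sum_ih_i^\nu+\|\Delta\|\le C\delta$. On the event (A11), Lemma A.2 and (A6) then show that $J_{r+1}$ is small. By induction, with probability at least $1-2(qR+1)n^{-3}$, all the sets are small and (A11) holds for every $r\le qR$.

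*Step 5: convergence of the means.* Let $\mu_r$ be the expected total of a draw of order $r$, and put $e_r=\|\mu_r-\Delta\|$. By Step 3, $\|\mu_r\|\le C\delta$.

Without the restriction $j+i_1+\dots+i_k\le m$, the expected total of (5) would be $G_{k,h}$ evaluated at the expected totals of its arguments. No term with $k=0$ or $(k,j)=(1,0)$ is omitted. At most $C\Lambda^{q+1}$ other terms are omitted, and by the calculation in (A9) each has mean of norm at most $C\rho h^\nu$. The truncation therefore costs $O(h^\nu)$. By (A2), replacing $G_{k,h}$ with $G_k$ costs at most $Ch^{\nu-k}\delta^k\le Ch^\nu$. Thus, with a remainder in Euclidean norm,

$$y^{(r)}=b+\mu_r-\gamma bb'\mu_r+\gamma\Big\{G_0+G_1\mu_r+\sum_{k=2}^qG_k[\mu_{r^-},\dots,\mu_{r^-}]\Big\}+O(h^\nu).$$

Subtract the last identity of (A3) inside the braces, and use $b'\Delta=0$, $\|G_1+\Gamma\|\le C\delta$ and (A4). This gives

$$\|y^{(r)}-\theta\|\le(1-c)e_r+C\delta e_{r^-}+Ch^\nu.\tag{A12}$$

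Since $\mathcal M_b\subset J_{r+1}$, we have $b+\mu_{r+1}=P_{J_{r+1}}y^{(r)}$. By Lemma A.2, $e_{r+1}$ obeys the bound (A12) with different constants. Iterating it $R$ times, and using $(1-c)^R\le\delta$, gives

$$e_{(t+1)R}\le C\delta e_{tR}+Ch^\nu.$$

Now $e_0\le C\delta$, $\delta\le h$ and $q+1\ge\nu$. Hence $e_{qR}\le C\delta^{q+1}+Ch^\nu\le Ch^\nu$. By (A11) and (A12),

$$\|\hat y-\theta\|_\infty\le Ch^\nu\le d/\Lambda.$$

Because $|\theta_j|\ge d$ on $S$ and $1\le\|\theta\|\le2$, Stage 3 gives (a) and (b). The failure probabilities add to less than $1/n$. ∎

### Proof of Theorem 4.1

The main case uses the near orthogonality of cosines in different directions under a normal distribution, as in Shamir (2018). It also uses the hybrid argument of cryptography (Goldwasser & Micali, 1984), which here replaces one observation at a time.

Take $X\sim N(0,I_p)$, $\pi=1/2$ and

$$P(Y=1|T,X)=\{1+T\tau(X)\}/2.\tag{A13}$$

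When (C3) holds, this is model (3) with $l=w$ and $g(a,b)=(1+|a|b)/2$.

We need one elementary bound. Let $u$ be uniform on a finite set $\mathcal U$, and let the data have law $Q_u$, where $\int(dQ_u/dQ)^2dQ\le M$ for some probability measure $Q$. By the Cauchy–Schwarz inequality, every possibly randomised guess $\hat u$ satisfies

$$P(\hat u=u)\le\frac1{|\mathcal U|}\sum_u\{MQ(\hat u=u)\}^{1/2}\le(M/|\mathcal U|)^{1/2}.\tag{A14}$$

*Step 1: a family of contrasts.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put

$$\langle z\rangle=z\chi(z/\Lambda),\qquad \psi(y)=\frac{\sinh y}{y(2+\cosh y)}.$$

The function $\psi$ has bounded derivatives of all orders, and $\psi(y)\asymp1/(1+|y|)$.

Let $b,u,e$ be orthonormal. In this proof $h,H,\delta,\epsilon$ are parameters satisfying

$$0<h\le H\le1,\qquad 0<\delta\le H^\nu/\Lambda^2,\qquad 0\le\epsilon\le\min(\delta,h^\nu/\Lambda^2).\tag{A15}$$

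Define $t=x'(b+\delta u+\epsilon e)$, $r=\delta\langle x'u\rangle+\epsilon\langle x'e\rangle$, $y=t-r$, and

$$\tau(x)=\psi(y)\big[y+\chi(y/H)\{\delta\langle x'u\rangle+\epsilon\langle x'e\rangle\cos(t/h)\}\big].\tag{A16}$$

We have $|\tau|\le1$ everywhere and $|\tau|\le3/4$ when $|y|\le2$. Rearranging gives $\tau=\psi(y)(1-W_1+W_2)\,t$, where

$$W_1=\frac rH\cdot\frac{1-\chi(y/H)}{y/H+r/H},\qquad W_2=\frac{\epsilon\langle x'e\rangle}{h}\,\chi(y/H)\,\frac{\cos(t/h)-1}{t/h}.$$

Since $|r|\le4H^\nu/\Lambda\le H/2$, both functions are smooth. Along any line, their $j$th derivatives are bounded by $CH^{\alpha-j}/\Lambda$ and $Ch^{\alpha-j}/\Lambda$ respectively, for $0\le j\le q$.

For $\alpha>0$, it follows that the increment of the $(q-1)$th derivative of $W_2$ over a distance $z$ is at most

$$C\min(h^{\alpha-q+1},h^{\alpha-q}z)\le Cz^{\alpha-q+1},$$

and likewise for $W_1$. For every $\alpha$ we have $|W_1|+|W_2|\le C/\Lambda$. Hence (C3) holds with $\beta^\dagger\propto b+\delta u+\epsilon e$ and a constant depending only on $\alpha$.

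Let $\tau^\circ$ be (A16) with $y$ replaced by $x'b$. It is also bounded by one, and it equals $\tau$ unless $|x'u|>\Lambda$ or $|x'e|>\Lambda$. The corresponding laws of the sample differ in total variation by at most $4ne^{-\Lambda^2/2}=o(1)$, so we may compute under $\tau^\circ$.

Compare $\tau^\circ$ with the reference contrast $\psi(x'b)x'b$. They differ only where $|x'b|\le2H$, so the chi-squared divergence for one observation is at most $CH\delta^2$. For up to $n$ independent observations, possibly with different values of $\epsilon$, (A14) therefore applies with

$$M=\exp(CnH\delta^2).\tag{A17}$$

*Step 2: large signals.* Suppose that $d>\Lambda^{-3\nu-3}$. Then $n_*\le2d^{-5}\log p$, and the hypothesis gives $n\le2(\log p)/\Lambda$. Use the $p$ contrasts $\psi(x_j)x_j$, whose coefficient vectors have different supports, and the reference contrast zero. Then (A14) applies with $M=2^n\le p^{1/10}$, and the success probability is below $1/2$.

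In the next two steps assume $d\le\Lambda^{-3\nu-3}$. Denote the two terms of (2) by $n_1$ and $n_2$.

*Step 3: the case $n_2\le\Lambda^2n_1$.* Let $b$ be the first coordinate vector, and let $u$ range over the other $p-1$ coordinate vectors. Take

$$\epsilon=0,\qquad \delta=2d,\qquad h=H=(\Lambda^2\delta)^{1/\nu}.$$

Conditions (A15) and (C4) hold, and the support determines $u$. Also $nH\delta^2\le C\Lambda^{4-A}\log p$, so $M\le p^{1/10}$. By (A14), the success probability is at most $\{p^{1/10}/(p-1)\}^{1/2}+o(1)<1/2$.

*Step 4: the case $n_2>\Lambda^2n_1$.* Here $s\ge\Lambda^2$. Put $k=\lfloor s/32\rfloor$. On the first $2k$ coordinates, let

$$b=\frac{(1,\dots,1)'}{\sqrt{2k}},\qquad u=\frac{(z_1,-z_1,\dots,z_k,-z_k)'}{\sqrt{2k}},\qquad z\in\{-1,1\}^k,$$

with the remaining coordinates zero. Let $e$ be the $(2k+1)$th coordinate vector. Hoeffding's inequality and greedy selection give a set $\mathcal U$ of at least $\exp(k/8)/2$ such vectors $u$, with $|u'\tilde u|\le1/2$ for distinct members. Take

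$$\epsilon\in\{0,2d\},\qquad h=(2\Lambda^2d)^{1/\nu},\qquad \delta=\Lambda h,\qquad H=(\Lambda^2\delta)^{1/\nu}.$$

Then $h\le\Lambda^{-3}$, and (A15) holds. The first $2k$ components of $\beta^\dagger$ are at least $(32k)^{-1/2}\ge d$. Component $2k+1$ is zero when $\epsilon=0$ and at least $d$ when $\epsilon=2d$. Thus (C4) holds, and a correct selector determines $\epsilon$. Furthermore,

$$nH\delta^2\le Cn\Lambda^{11}d^{(2\nu+1)/\nu^2}\le C\Lambda^{11-A}s=o(s).\tag{A18}$$

Draw $u$ uniformly from $\mathcal U$. Let $Q^{(i)}$ be the law of the sample when the first $i$ patients have $\epsilon=2d$, the others have $\epsilon=0$, and all share $u$. Under $Q^{(i)}$ and $Q^{(i-1)}$, the patients other than $i$ have the same joint law with $u$. Let $\Pi$ be the posterior of $u$ given these patients.

The quantity $E\sum_u\Pi(u)^2$ is the probability that a draw from $\Pi$ equals the true $u$. By (A14), (A17) and (A18),

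$$E\sum_u\Pi(u)^2\le\exp(-cs).\tag{A19}$$

For a given $u$, the two contrasts of patient $i$ differ by

$$f_u(x)=2d\,\psi(x'b)\,\chi(x'b/H)\,\langle x'e\rangle\cos\Big(\frac{x'b+2d\,x'e}{h}+\Lambda x'u\Big).$$

The factor in front of the cosine is at most one in absolute value. For distinct $u,\tilde u\in\mathcal U$, the pair $(X'u,X'\tilde u)$ is independent of $(X'b,X'e)$, and $\|u\pm\tilde u\|\ge1$. The product formula for cosines and the normal characteristic function give

$$|E\{f_u(X)f_{\tilde u}(X)\}|\le\exp(-\Lambda^2/2).$$

The covariate vector $X$ of patient $i$ is independent of $\Pi$. Therefore, by (A19),

$$\operatorname{TV}(Q^{(i)},Q^{(i-1)})=\frac12E\Big|\sum_u\Pi(u)f_u(X)\Big|\le\{\exp(-cs)+\exp(-\Lambda^2/2)\}^{1/2}.$$

Summing over $i$ and using $s\ge\Lambda^2$ gives $\operatorname{TV}(Q^{(n)},Q^{(0)})=o(1)$. Every selector thus has average error probability at least $1/2-o(1)$.

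*Step 5: logistic models.* Let $\alpha=0$. For the contrast (A16),

$$\frac{\sinh t}{\tau(x)}-\cosh t=2+O(1/\Lambda)$$

uniformly in $x$, with the left side defined by continuity at $t=0$. For $|y|\le2$, this follows from $\tau=\psi(t)t\{1+O(1/\Lambda)\}$. For $|y|>2$, the left side equals $(2\sinh t+\sinh r)/\sinh y$, and $r=O(1/\Lambda)$. For the contrasts of Step 2, with $t=x_j$, it equals 2 exactly.

We may therefore write the left side as $\cosh l_0(x)$ with $0\le l_0\le2$. By (A1), both models $\operatorname{expit}(\pm l_0+Tt)$ have contrast $\tau$, and their average is (A13).

Partition $\mathbb R^p$ into $n^3$ cells of equal probability, and set $l=\pm l_0$ with an independent fair sign on each cell. With probability at least $1-1/n$, no two patients share a cell. On that event, the mixture over signs gives the sample the same law as (A13). The preceding bounds on average error therefore hold, up to $o(1)$, for mixtures of the stated logistic models. ∎

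### Proof of Corollary 4.1

Under the stated growth conditions, $n_*$ is of order $n$ raised to the displayed maximum. Also $p\ge20$ and $2\le s\le\min(p,d^{-2})$ for large $n$. Theorem 3.1 applies when the maximum is less than 1, and Theorem 4.1 applies when it is greater than 1. ∎
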